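# Online Parallel Scheduling of Dependent Tasks: Speedup Thresholds under Crashes and Restarts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that tasks keep arriving at $n$ processors that crash and restart. Fernández Anta, Georgiou, Kowalski and Zavou showed that, for independent tasks, a speedup that does not depend on $n$ keeps the number of pending tasks competitive. They asked what happens when tasks depend on each other. We show that their result does not extend. With speedup $s<\lceil\sqrt n\,\rceil$, no algorithm has a finite competitive ratio, even if it is centralized and randomized and all tasks have the same cost. If each task has at most one predecessor, the same holds for $s\le (n/4)^{1/3}$, and at every speedup the ratio is at least $n/(16s^2)$. When the ratio of largest to smallest task cost is fixed, deterministic distributed algorithms match all three bounds up to constant factors, provided that processors may read a clock and idle. Work-conserving processors without a clock need at most a factor $O(\log n)$ more speedup, provided that they see the order in which tasks became ready.

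## 1 Introduction

**Motivation.** Faster processors can compensate for ignorance of future failures. Fernández Anta et al. [6] measured this trade-off for $n$ crash-prone processors that take tasks from a shared repository. Let $\rho$ be the ratio of the largest to the smallest task cost. They proved that with speedup $s\ge\rho$ the number of pending tasks stays within an additive term of the offline optimum, for every $n$. In particular, tasks of equal cost need no speedup. Their lower bound uses a single processor, and in these bounds parallelism only affects the additive term.

The tasks in [6] are independent, and the extension to dependent tasks is left there as an open direction. It matters in practice, since a task often needs the output of earlier ones. We ask how much speedup the extension requires.

**Contributions.** The required speedup grows polynomially with $n$, and the exponent depends on the dependencies allowed. We consider arbitrary acyclic graphs, *forests* (at most one predecessor per task), and *chains* (also at most one successor). Table 1 lists the results.

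**Table 1.** Summary of results. $C$ is an absolute constant. Algorithm $q$-Slot uses a clock and may idle.

| Dependencies | Condition | Task competitiveness | Algorithm |
|---|---|---|---|
| None | $s\ge\rho$ | $1$ | LIS [6] |
| Arbitrary | $s<\lceil\sqrt n\,\rceil$ | $\infty$ | Any |
| Arbitrary | $s\ge C\rho\sqrt n$ | $1$ | $q$-Slot |
| Forests | $4\lfloor s\rfloor^3\le n$ | $\infty$ | Any |
| Forests | Any $s$ | $\ge n/(16s^2)$ | Any |
| Forests | $s\ge C\rho n^{1/3}$ | $1+O(\rho^2n/s^2)$ | $q$-Slot |
| Chains | $s<\rho$ | $\infty$ | Any |
| Chains | $(\lfloor s\rfloor+1)^{\lfloor s\rfloor+1}\le n$ | $\infty$ | Any deterministic |

*Necessary conditions for competitiveness.* Section 3 proves the lower bounds. For arbitrary graphs, the adversary uses the algorithm's own backlog to block it. One wrong choice is amplified forever, while the offline backlog stays bounded. Even chains of equal-cost tasks force deterministic algorithms to use speedup $\Omega(\log n/\log\log n)$.

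*Sufficient conditions for competitiveness.* Section 4 identifies two local properties that imply the upper bounds. For arbitrary graphs and fixed $\rho$, the ratio falls from $\infty$ to $1$ within a constant factor of speedup. Forests have an intermediate regime. Their ratio falls from $\infty$ to $\Theta(n^{1/3})$ at speedup $\Theta(n^{1/3})$, and then decays as $\Theta(1+n/s^2)$.

*Algorithms $q$-Slot and $q$-Pass.* Sections 5 and 6 obtain the two properties with deterministic processors that communicate only through the repository. Algorithm $q$-Slot gives the bounds in the table. Algorithm $q$-Pass is work conserving and uses no clock, but reads the order in which tasks became ready. It gives the same bounds with $\rho\log_2 n$ in place of $\rho$.

**Task Scheduling.** The lower bounds hold for a central scheduler, whereas the algorithms need only a passive repository. The exponents $1/2$ and $1/3$ are therefore caused by dependencies and failures, and better coordination cannot lower them. If power grows as $s^\alpha$, competitiveness on arbitrary graphs multiplies the energy of each execution by at least $n^{(\alpha-1)/2}$.

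**Related Work.** The closest work is [6], which builds on Georgiou and Kowalski [9]. Later papers treat two task sizes [14] and completed load on several machines [16]. Böhm et al. [5] showed that on one machine speedup $4$ suffices for 1-competitive completed load, and that deterministic algorithms need at least $2.618$. They also gave a counterexample to the analysis of the speedup-$7/2$ algorithm of [6]; we do not use that result. All these papers assume independent tasks. We know of no earlier speedup bound for dependent tasks in this model.

Online scheduling with dependencies has been studied for flow time on reliable machines [1, 8]. Malewicz [15] considers a fixed task graph with randomly failing workers. Agrawal et al. [2] study an adversary that offers many processors just when a job has little parallelism, and they discard such time steps from their analysis. Our adversary has the same power, and we determine the speedup that compensates for it.

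Several ingredients are borrowed. Amplifying a backlog phase by phase is standard in adversarial queueing [4]. Theorem 3(b) adapts the adversary behind Do-All lower bounds [10]. The upper bounds use Graham's distinction between progress in work and progress in depth [11], and Hu's longest-path rule [12]. We spread processors over tasks with polynomials, as in [13], and with random tables, in the spirit of [7]. Algorithm $q$-Pass adapts the permutation method of Anderson and Woll [3].

## 2 Model and Definitions

**Computing Setting.** We follow [6]. There are $n\ge2$ processors with distinct identifiers, and a repository that holds the *pending* tasks: those injected and not yet reported. A processor reads the repository with *get* and reports a task with *inform*. Both take no time. At any instant, informs come first, then injections, then gets. A task may be executed several times; when we say it is *reported*, we mean its first report.

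**Tasks.** Costs lie in $[1,\rho]$. A task of cost $c$ takes time $c/s$ online and time $c$ offline, and an interrupted execution is lost. Each task arrives with a finite set of *predecessors*, injected no later than itself. The arcs from predecessors to tasks form an acyclic graph. A pending task is *ready* when all its predecessors are reported. Online and offline algorithms may start only ready tasks. A get returns the pending tasks and the arcs among them.

Paths are directed, and the *length* of a path is its number of tasks. Two tasks are *incomparable* if no path contains both.

**Adversary.** A *pattern* specifies injections, crashes and restarts, finitely many in any bounded time. As in the proofs of [6], a restart may follow a crash immediately, and a task that ends at the instant of a crash is reported. A restarted processor knows only its identifier, $n$, $\rho$, $s$ and the algorithm.

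**Algorithms.** The lower bounds allow a central scheduler that has permanent memory, sees all crashes, and may idle processors or abort executions. It may be randomized unless we say otherwise. The upper bounds are deterministic and distributed, in one of two settings.

- *Clocked:* a get never blocks and also returns the repository's clock. Processors may idle.
- *Work conserving:* there is no clock, and processors never abort or idle while tasks are pending. A get lists the ready tasks in the order in which they became ready, with ties broken by identifier. For independent tasks this is the arrival order used in [6].

**Efficiency Measures.** Let $\mathcal T_t$ and $\mathcal C_t$ be the number and the total cost of pending tasks at time $t$. For OPT, each denotes the minimum over offline schedules under the same pattern. An algorithm is *$x$-pending-task competitive* if
$$\mathcal T_t(\mathrm{ALG})\le x\,\mathcal T_t(\mathrm{OPT})+\Delta$$
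for all patterns and times, where $x$ and $\Delta$ depend only on $n,\rho,s$. Pending-cost competitiveness is defined in the same way. For randomized algorithms the pattern is fixed in advance and we take expectations.

Since $\mathcal T_t\le\mathcal C_t\le\rho\mathcal T_t$, the ratio is finite in one measure exactly when it is finite in the other. We then call the algorithm *competitive*.

## 3 Conditions on Non-Competitiveness

Put $z=\lfloor s\rfloor$. A *round* is a unit time interval in which some processors are restarted at the start and crashed at the end, while the others are down. Every online execution takes time at least $1/s$, which gives two properties.

**Property 1.** In a round, each processor reports at most $z$ tasks.

**Property 2.** In a round, at most $z$ tasks of any one path are reported.

**Theorem 1.** *Let $s<\lceil\sqrt n\,\rceil$ and $0<\varepsilon<1$. For every algorithm there is a pattern of unit-cost tasks under which $\mathcal T_t(\mathrm{OPT})$ is bounded by a function of $n$ and $\varepsilon$, while, with probability at least $1-\varepsilon$, $\mathcal T_t(\mathrm{ALG})$ grows linearly in $t$ along a fixed unbounded sequence of times. Hence no algorithm is competitive.*

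**Proof.** The hypothesis says that $z^2<n$. Phase $i\ge0$ consists of $\ell_i$ rounds, where $\ell_0=z^2$ and
$$\ell_{i+1}=\lfloor n\ell_i/z\rfloor\quad(i\text{ even}),\qquad \ell_{i+1}=\lfloor \ell_i/z\rfloor\quad(i\text{ odd}).$$
Even phases use all $n$ processors, and odd phases use one. For even $i$,
$$\ell_{i+2}=\lfloor n\ell_i/z^2\rfloor\ge \ell_i+\lfloor \ell_i/z^2\rfloor\ge\Big(1+\frac1{2z^2}\Big)\ell_i .$$
So an even phase $i$ ends at time $O(\ell_i)$, with a constant that depends only on $n$.

In phase $i$, an offline algorithm OFF executes a block $B_i$ of tasks. For even $i$, the block consists of $n\ell_i$ pairwise incomparable tasks. For odd $i$, it is a path of length $\ell_i$. For $i\ge1$, every task of $B_i$ has all of $B_{i-1}$ among its predecessors. It is injected at the start of the round in which OFF executes it.

It remains to choose $B_0$. Put $m=n\ell_0$, inject $N=\lceil zm^2/\varepsilon\rceil$ independent tasks at time $0$, and let $B_0$ be a uniformly random set of $m$ of them. In phase $0$, ALG reports at most $zm$ tasks, independently of $B_0$. It therefore reports a task of $B_0$ with probability at most $zm^2/N\le\varepsilon$. Fix a $B_0$ for which this bound holds, and suppose that ALG reports none of its tasks in phase $0$.

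We claim that, for every $i$, all of $B_i$ is pending for ALG at the end of phase $i$. Assume this for $i$, and consider phase $i+1$.

- **Scenario 1: $i$ is even.** To report a task of $B_{i+1}$, ALG must report $n\ell_i+1$ tasks in the phase. By Property 1, it reports at most $z\ell_{i+1}\le n\ell_i$.
- **Scenario 2: $i$ is odd.** To report a task of $B_{i+1}$, ALG must report a path of length $\ell_i+1$ in the phase. By Property 2, it reports at most $z\ell_{i+1}\le\ell_i$ tasks of that path.

This proves the claim. ALG has at least $n\ell_i$ pending tasks after each even phase $i$, whereas OFF never has more than $N+n$. ∎

That construction makes one task wait for many. In a forest this is impossible, and the adversary must supply decoys that OFF later has to execute too.

**Theorem 2.** *Consider forests of unit-cost tasks.*

*(a) If $4z^3\le n$, no algorithm is competitive.*

*(b) For every $s$, no algorithm has a competitive ratio below $n/(16z^2)$, in either measure.*

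**Proof.** Let $k$ and $m$ be positive integers. At time $0$ inject $k$ disjoint paths of length $2zm$, and secretly choose one uniformly at random. There are three phases.

1. One processor runs for $2zm$ rounds. OFF executes the chosen path.
2. Inject $nm$ successors of the last task of the chosen path. All processors run for $m$ rounds, and OFF executes these successors.
3. One processor runs for $2zm(k-1)$ rounds. OFF executes the other paths.

In phase 1, ALG reports at most $2z^2m$ tasks. Hence at most $2z-1$ paths have more than $zm$ reported tasks. With probability at least $1-(2z-1)/k$, the chosen path still has at least $zm$ pending tasks. In that event, Property 2 shows that ALG reports none of the $nm$ successors in phase 2.

For (a), take $k=2z$. The event has probability at least $1/(2z)$. When it occurs, ALG ends phase 3 with at least
$$nm-2z^2m(2z-1)\ge2z^2m$$
pending tasks. OFF has none.

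For (b), take $k=4z$ and stop after phase 2. ALG has at least $nm/2$ pending tasks in expectation, and OFF has fewer than $8z^2m$.

In both cases, fix a choice of path that attains the expected value, and let $m\to\infty$. ∎

In Theorems 1 and 2 the crash times depend only on $n$, $z$ and, in Theorem 2, $k$ and $m$. Both results therefore hold even if the algorithm is told all crashes in advance.

**Theorem 3.** *Consider chains.*

*(a) If $s<\rho$, no algorithm is competitive.*

*(b) If $(z+1)^{z+1}\le n$, no deterministic algorithm is competitive, even for unit costs.*

**Proof.** (a) Inject $\lceil2s\rceil$ independent tasks of cost $\rho$, and run one processor during $[0,\rho]$. ALG reports at most $s$ of them, so some task $y$ remains pending with probability at least $1/2$. OFF executes $y$. From then on, run one processor in rounds. At the start of each round, append a unit task to the chain that starts at $y$. OFF keeps up. If ALG has not reported $y$, it never will, because $\rho/s>1$.

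(b) Maintain $z+1$ chains. At the start of each unit time interval, crash and restart all processors, and append one task to each chain. Cut the interval into $z+1$ equal parts. Each part is shorter than $1/s$, so ALG reports nothing in the first.

At the start of each later part, group the live processors by the chain on which they are working, placing idle ones in any group. Crash all but a largest group. A task reported in this part was started before it. It must therefore be the first pending task of the retained chain at the start of the part.

Thus ALG reports at most $z$ tasks per interval. At least $n/(z+1)^z\ge z+1$ processors live through the whole interval, and OFF uses them to execute all $z+1$ new tasks. ∎

For $n\ge16$, part (b) applies whenever $s\le \ln n/\ln\ln n-1$.

## 4 Conditions on Competitiveness

Fix an integer $q$ with $n^{1/3}\le q\le n$, and put
$$\lambda=n/q,\qquad K=224,\qquad \Lambda=K(q+1).$$
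Note that $q\ge2$ and $1\le\lambda\le q^2$.

Cut time into *epochs* of length $1/2$. A *survivor* of an epoch is a processor that is alive throughout it. A report on the boundary of two epochs belongs to the earlier one.

A *sweep* is a time interval such that every task ready at its start has been reported by its end. Sweeps are *successive* if each ends no later than the next begins. An instant at which the repository is empty provides arbitrarily many successive sweeps of length zero.

**Definition 1.** An algorithm is *$q$-steady* if every epoch with $a\ge1$ survivors has the following properties.

**(P1)** If $W$ tasks are reported in the epoch, then it contains $L$ successive sweeps for some $L\ge 0$ with
$$W+\lambda L\ge K\big(a+\min\{qa,\lambda\}\big).$$

**(P2)** If a path of length $h\ge1$ is pending throughout the epoch, then at least $q$ tasks reported in the epoch are first tasks of paths of length $h$. These paths are injected by the end of the epoch.

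The right side of (P1) is at most $K(n+\lambda)=\lambda\Lambda$, so we always take $L\le\Lambda$.

To analyze a $q$-steady algorithm, fix a pattern, a time $\tau$, and any offline schedule OFF. Number $1,\dots,m$ the epochs that end by $\tau$ and have a survivor. Write $a_e,W_e,L_e$ for their parameters, and put
$$L(r,e]=\sum_{r<u\le e}L_u .$$

For each task that OFF reports by $\tau$, consider the execution that reports it. This execution lasts at least one time unit, so it contains an epoch. Assign the task to the first such epoch. We use the following notation.

- $O_e$ is the set of tasks assigned to epoch $e$, and $O_{\le e}=O_1\cup\dots\cup O_e$.
- $A_e$ is the set of tasks that ALG reports by the end of epoch $e$, with $A_0=\emptyset$.
- $h_e$ is the length of a longest path inside $O_{\le e}\setminus A_e$, with $h_0=0$.

The two lemmas below are proved in Appendix A.

**Lemma 1.** *We have $|O_e|\le a_e$. The tasks of $O_e$ are injected by the start of epoch $e$, and their predecessors lie in $O_{\le e-1}$. For every $r$, the tasks assigned to epochs after $r$ have total cost at most $2\sum_{e>r}a_e$.*

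**Lemma 2.** *(a) $h_e\le\max\{0,\,h_{e-1}+1-L_e\}$.*

*(b) If $r\le e$ and $L(r,e]\ge h_r$, then $O_{\le r}\subseteq A_e$.*

**Theorem 4.** *If $q\ge\sqrt n$, a $q$-steady algorithm satisfies $\mathcal T_\tau(\mathrm{ALG})\le\mathcal T_\tau(\mathrm{OPT})$ and $\mathcal C_\tau(\mathrm{ALG})\le\mathcal C_\tau(\mathrm{OPT})$ for arbitrary dependencies and every $\tau$.*

**Proof.** Here $\lambda\le q$, so (P1) gives $W_e+\lambda L_e\ge2a_e+\lambda$. Let $r$ be the last index with $h_r=0$. Then $O_{\le r}\subseteq A_r$. For $e>r$, Lemma 2(a) gives $h_e\le h_{e-1}+1-L_e$, and so $L(r,m]\le m-r$. Therefore
$$|A_m\setminus A_r|\ge\sum_{e>r}W_e\ge2\sum_{e>r}a_e .$$
By Lemma 1, the right side bounds the total cost of the tasks that OFF reports outside $O_{\le r}$. All costs are at least $1$, so ALG has reported at least as much as OFF in both measures. ∎

**Remark.** Patterns made of rounds and unit tasks cannot raise the bound of Theorem 1 by more than $1$. Give a central scheduler speedup $z=\lceil\sqrt n\,\rceil+1$. Cut each round into $z$ slots, and in each slot assign distinct ready tasks to as many of the $a$ live processors as possible. Unless the repository is empty, a slot either reports $a$ tasks or is a sweep that reports at least one. Hence
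$$W+(z-1)L\ge z\min\{a,z\}\ge a+z-1.$$
The proof above, with rounds as epochs, gives $\sum_{e>r}W_e\ge\sum_{e>r}a_e$. This suffices for 1-competitiveness with unit tasks.

For forests a smaller $q$ is enough. If ALG falls behind along a long path, (P2) makes it report many other tasks that start long paths. In a forest, OFF cannot dispose of those tasks and their descendants cheaply.

**Theorem 5.** *On forests, a $q$-steady algorithm satisfies, for every $\tau$,*
$$\mathcal T_\tau(\mathrm{ALG})\le\big(1+Kn/q^2\big)\,\mathcal T_\tau(\mathrm{OPT})+28Kn .$$

**Proof.** Put $\kappa=K\lambda/q=Kn/q^2$, and define
$$\mu_e=\min\{a_e,q\},\qquad D_e=|O_{\le e}|-|A_e|,\qquad \Phi_e=D_e+\kappa\sum_{u\le e}\mu_u .$$
Let $P=\mathcal T_\tau(\mathrm{OFF})$. Since $\mathcal T_\tau(\mathrm{ALG})\le P+D_m$, it suffices to prove $D_m\le\kappa P+28Kn$.

As $\lambda\le q^2$, we have $\min\{qa_e,\lambda\}\ge(\lambda/q)\mu_e$. So (P1) gives $W_e+\lambda L_e\ge2a_e+\kappa\mu_e$, and hence
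$$\Phi_e-\Phi_{e-1}\le\lambda L_e-a_e. \tag{1}$$
Let $t\in\{0,\dots,m\}$ maximize $\Phi_t$. Summing (1) gives
$$\sum_{r<e\le t}a_e\le\lambda L(r,t]\qquad\text{for all }r\le t. \tag{2}$$

*Choosing a window.* For $b\ge0$, let $r(b)$ be the least $r\in\{0,\dots,t\}$ with $L(r,t]\le b$. If $r(b)>0$, then $L(r(b),t]>b-\Lambda$. Let
$$H(b)=\max\{h_e:r(b)\le e\le t\}.$$
Choose the least $b\in\{\Lambda,8\Lambda,8^2\Lambda,\dots\}$ with $H(8b)\le b$. It exists because $h_e\le e\le t$. Put
$$r_3=r(8b)\ \le\ r_2=r(6b)\ \le\ r_1=r(4b).$$

Either $r_3=0$, or $L(r_3,r_2]>2b-\Lambda\ge b\ge h_{r_3}$. The same argument applies to $r_2$ and $r_1$. By Lemma 2(b),
$$O_{\le r_3}\subseteq A_{r_2},\qquad O_{\le r_2}\subseteq A_{r_1}. \tag{3}$$
The first inclusion and (2) give $D_{r_2}\le\sum_{r_3<e\le r_2}a_e\le8\lambda b$. By (1), $\Phi_m\le\Phi_t\le\Phi_{r_2}+6\lambda b$. Consequently,
$$D_m+\kappa\sum_{e>r_2}\mu_e\le14\lambda b. \tag{4}$$
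If $b=\Lambda$, then $D_m\le14K(n+\lambda)\le28Kn$, and we are done.

*Finding tasks that start long paths.* Now let $b>\Lambda$, and put $j=b/16$, which is an integer. Minimality of $b$ gives $H(b)>b/8$. So there is $e^*$ with $r(b)\le e^*\le t$ and $h_{e^*}>2j$. Since $h_e$ rises by at most $1$ per epoch, $e^*>2j$, and $h_e>j$ for $e^*-j\le e\le e^*$.

We claim that $e^*-j\ge r_1$. Otherwise $e^*-j<r_1\le e^*$. Then $r_1>0$, so
$$L(r_1,e^*]>4b-\Lambda-b\ge2b.$$
As $h_e$ is positive on this range, Lemma 2(a) gives $h_{e^*}\le h_{r_1}+j-2b\le j-b<0$, a contradiction.

Apply (P2) to epochs $e^*-j+1,\dots,e^*$. We obtain a set $Z$ of $qj$ tasks outside $A_{r_1}$, each starting a path of length $j$ that is injected by time $\tau$. By (3), no task of $Z$ lies in $O_{\le r_2}$. Neither does any descendant of one, because $O_{\le r_2}$ is closed under predecessors.

*Charging OFF.* If $Z$ has no $q$ pairwise incomparable tasks, put $Z'=Z$. Otherwise choose $q$ such tasks, and let $Z'$ be the union of their paths of length $j$. These paths are disjoint, because every task has at most one predecessor.

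The tasks of each $O_e$ are pairwise incomparable by Lemma 1. In either case, therefore, $|Z'|=qj$ and $|Z'\cap O_e|\le\mu_e$. Every task of $Z'$ is pending for OFF at time $\tau$ or lies in some $O_e$ with $e>r_2$. Thus
$$P+\sum_{e>r_2}\mu_e\ge qj.$$
Finally, $\kappa qj=K\lambda b/16=14\lambda b$. Substituting in (4) gives $D_m\le\kappa P$. ∎

## 5 Algorithm $q$-Slot

We now give a $q$-steady algorithm for the clocked setting. Each epoch is cut into *slots* of length $\rho/s$, long enough for any task. A processor that restarts during an epoch waits for the next one. All participating processors read the repository at the start of each slot, so they share the same history of the epoch.

The algorithm uses two fixed assignments. First, choose a prime $p$ with $q\le p\le2q$. Since $n\le p^3$, we can give each processor $i$ its own polynomial $f_i$ of degree at most $2$ over $\mathbb F_p$.

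Second, let $G$ be the power of two with $\lambda\le G<2\lambda$. A *cell* is a triple $(j,g,y)$ with $j\in[q]$, $g\in\{1,2,4,\dots,G\}$ and $y\in[g]$. Its *weight* is $1/g$. Given a table with entries $F(i,j,g)\in[g]$, a set of processors *misses* this cell if none of its members $i$ has $F(i,j,g)=y$.

**Lemma 3.** *There is a table such that every set of $a\ge1$ processors misses cells of total weight at most $4n/a$.*

Below, tasks are ranked by identifier. A processor with no assigned task idles for the slot.

---

**Algorithm $q$-Slot (for processor $i$, in each epoch)**

**Deep** ($q$ slots). In each slot, run the first task of a longest path of pending tasks.

**Repeat** $771K$ times:

- **Spread** (at most $2p$ slots). In slot $j=0,\dots,p-1$:
  - **If** at least $p$ tasks are ready, run the one of rank $f_i(j)$, counting from $0$.
  - **Else** run the currently ready tasks, one per slot, and end Spread.
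- **Shrink** ($q$ slots). In slot $j=1,\dots,q$:
  - **If** this is the first slot or the previous batch has ended, start a *batch* consisting of all ready tasks.
  - Let $U$ be the pending part of the batch. Let $g$ be the least power of two that is at least $\min\{|U|,G\}$, with $g=1$ if $U$ is empty.
  - Run the task of rank $F(i,j,g)$ in $U$, if there is one.
  - The batch *ends* if none of its tasks is pending at the end of the slot.

---

Spread handles few survivors, and Shrink handles many. In the next two lemmas, $a\ge1$ is the number of survivors of the epoch. The quantities $W$ and $L$ count the reported tasks and successive sweeps of one run of the stage. Lemmas 3–5 are proved in Appendix B.

**Lemma 4.** *Spread achieves $W+\lambda L\ge\min\{qa,\lambda\}/3$.*

**Lemma 5.** *If $a\ge256\lambda$, Shrink achieves $W+\lambda L\ge a/16$.*

**Theorem 6.** *There is an absolute constant $c$ such that $q$-Slot is $q$-steady whenever $s\ge c\rho q$.*

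**Proof.** The algorithm uses $O(q)$ slots, so they fit in an epoch for a suitable $c$.

The first task of a longest pending path is ready. In each Deep slot, a survivor picks such a task, and it is reported by the end of the slot. This gives (P2).

If $a<256\lambda$, then $a\le256\min\{qa,\lambda\}$. By Lemma 4, one repetition then achieves
$$W+\lambda L\ge\big(a+\min\{qa,\lambda\}\big)/771 .$$
If $a\ge256\lambda$, the same inequality follows by adding Lemmas 4 and 5. Summing over the repetitions gives (P1). ∎

## 6 Algorithm $q$-Pass

In the work-conserving setting, processors cannot align their slots. Each processor instead records a list of ready tasks and works through it in its own order. Put
$$N=\Lambda n,\qquad d=\big\lceil(4\Lambda+2)\log_2(2N+1)\big\rceil=O(q\log n).$$
Each processor has $\Lambda$ fixed permutations of $[N]$, which it uses cyclically. To *arrange* a list of $k\le N$ tasks, it restricts a permutation to $[k]$.

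---

**Algorithm $q$-Pass (for each processor)**

**Repeat** the following two steps. Each begins with a get and ends with an inform.

- **Deep step.** Run the first task of a longest path of pending tasks.
- **List step.**
  - The current pass is *finished* if none of its recorded tasks is pending. Otherwise it is *abandoned* if it has already had $d$ list steps.
  - **If** there is no current pass, or it is finished or abandoned, start a new pass. Record the first $N$ ready tasks, or all of them if there are fewer, and arrange them by the next permutation.
  - Run the first task in the arrangement that is still pending.

---

A ready task exists whenever a task is pending, so the algorithm is work conserving. The next theorem is proved in Appendix C.

**Theorem 7.** *There are an absolute constant $c$ and a choice of permutations such that $q$-Pass is $q$-steady whenever $s\ge c\rho q\log_2n$.*

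**Corollary 1.** *There is an absolute constant $C$ such that deterministic algorithms achieve the following in the clocked setting.*

*(a) If $s\ge C\rho\sqrt n$, they are 1-competitive in both measures for arbitrary dependencies, with no additive term.*

*(b) If $s\ge C\rho n^{1/3}$, they are $(1+O(\rho^2n/s^2))$-pending-task competitive on forests, with additive term $O(n)$.*

*Both statements hold in the work-conserving setting with $\rho\log_2n$ in place of $\rho$.*

**Proof.** Take $C=2c$ and $q=\min\{n,\lfloor s/(c\rho)\rfloor\}$, with $c$ from Theorem 6. Then $q\ge\sqrt n$ in (a) and $q\ge n^{1/3}$ in (b). Moreover, either $q=n$ or $q\ge s/(2c\rho)$. Apply Theorem 4 in case (a) or if $q=n$, and Theorem 5 otherwise. For the work-conserving setting, use Theorem 7 in the same way. ∎

## 7 Conclusions

For fixed $\rho$, in the clocked setting, competitiveness requires speedup $\Theta(\sqrt n)$ for arbitrary dependencies and $\Theta(n^{1/3})$ for forests. Once the speedup exceeds a sufficiently large multiple of $n^{1/3}$, the best ratio on forests is $\Theta(1+n/s^2)$. The same two exponents hold in the work-conserving setting.

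Several gaps remain. Our upper-bound constants are large, and the tables and permutations are not explicit. The joint dependence on $n$ and $\rho$ is open: for arbitrary graphs the threshold lies between $\max\{\rho,\sqrt n\}$ and $O(\rho\sqrt n)$. We do not know whether work-conserving algorithms need the extra logarithm. For chains with fixed $\rho$, we only place the deterministic threshold between $\Omega(\log n/\log\log n)$ and the bound for forests.

## Appendix A: Omitted proofs from Section 4

**Proof of Lemma 1.** The tasks of $O_e$ occupy distinct processors throughout epoch $e$, and these processors are survivors. Each task was injected, and its predecessors were reported, by the start of its execution. This gives the first two sentences of the lemma.

An execution of cost $c\ge1$ contains at least $\lfloor2c\rfloor-1\ge c/2$ epochs. If the task is assigned to an epoch after $r$, all these epochs come after $r$. Each pair of an epoch and a survivor belongs to at most one execution. Summing gives the cost bound. ∎

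**Proof of Lemma 2.** Let $S$ be a set of tasks that is closed under predecessors and has been injected by the start of a sweep. Consider a path of tasks of $S$ that are pending at the end of the sweep. Its first task was not ready at the start, so it then had a pending predecessor in $S$. Hence a sweep reduces the length of a longest pending path in $S$ by at least $1$, unless that length is already $0$.

Taking $S=O_{\le r}$ proves (b). For (a), take $S=O_{\le e}$. By Lemma 1, only the last task of a path in $S$ can belong to $O_e$. So at the start of epoch $e$, every pending path in $S$ has length at most $h_{e-1}+1$. The epoch then contains $L_e$ successive sweeps. ∎

## Appendix B: Omitted proofs from Section 5

**Proof of Lemma 3.** Choose all entries independently and uniformly. There are $q(2G-1)<4n$ cells. A fixed set of $a$ processors misses all cells of a fixed set of total weight $w$ with probability at most $e^{-aw}$. For $w>4n/a$, this is less than $e^{-4n}$. There are at most $2^{5n}$ pairs of sets, and $2^5<e^4$. So some table has the stated property. ∎

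**Proof of Lemma 4.** If some slot finds fewer than $p$ ready tasks, a survivor runs all of them. This is a sweep, and the inequality follows.

Otherwise, let $\nu_{j,y}$ be the number of survivors $i$ with $f_i(j)=y$. Each pair $(j,y)$ with $\nu_{j,y}>0$ yields a different reported task. Two distinct polynomials agree on at most two points, so
$$\sum\nu_{j,y}=ap,\qquad\sum\nu_{j,y}^2\le ap+2a^2 .$$
By Cauchy–Schwarz and $\lambda\le q^2$,
$$W\ge\frac{ap^2}{p+2a}\ge\frac{p\min\{a,p\}}3\ge\frac{\min\{qa,\lambda\}}3 . \qquad ∎$$

**Proof of Lemma 5.** Put $u=a/\lambda$, so that $256\le u\le q$. Let $L$ be the number of batches that end. Each of them is a sweep. Suppose, for a contradiction, that $W/\lambda+L<u/16$.

For the value $g$ used in slot $j$, let $\varepsilon_j$ be the fraction of $y\in[g]$ such that the survivors miss $(j,g,y)$. Lemma 3 gives
$$\sum_j\varepsilon_j\le4n/a=4q/u .$$

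Call a slot *large* if $|U|\ge G$. A large slot reports at least $(1-\varepsilon_j)\lambda$ tasks, so there are at most $W/\lambda+4q/u$ large slots. Call a slot *small* if it is not large and no batch ends in it. The number $S$ of small slots satisfies
$$S\ge q-W/\lambda-L-4q/u\ge q/2 .$$

In a small slot, $g\le2|U|$. The number of tasks of $U$ that remain pending is thus at most $\varepsilon_jg\le2\varepsilon_j|U|$. The small slots of one batch are consecutive, and they take $|U|$ from below $G$ to at least $1$. The product of $2\varepsilon_j$ over them is therefore at least $1/G$.

There are at most $L+1$ batches. The inequality of arithmetic and geometric means gives
$$G^{-2(L+1)/q}\le G^{-(L+1)/S}\le\frac2S\sum_{j\text{ small}}\varepsilon_j\le\frac{16}u .$$
Now $G<2q^2\le q^3$ and $\ln(u/16)\ge\frac12\ln u$. Hence
$$L+1\ge\frac{q\ln u}{12\ln q}\ge\frac u{12},$$
since $y/\ln y$ increases for $y\ge3$. It follows that $L\ge u/12-1\ge u/16$, a contradiction. ∎

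## Appendix C: Omitted proofs from Section 6

**Proof of Theorem 7.** Choose $c$ so that $s\ge2\rho(4d+2)$. Fix an epoch with $a\ge1$ survivors. If the repository is empty at some instant of the epoch, then (P1) holds and (P2) is vacuous. Assume that it is never empty.

Each survivor performs at least $s/(2\rho)-2\ge4d$ whole steps inside the epoch, and so at least $2d$ of each kind. Its deep steps give (P2), since $d\ge q$. For (P1), it suffices to obtain $\Lambda$ successive sweeps or $W\ge\Lambda a$. Suppose that neither holds. In particular, $W<N$.

Among the first $d+1$ list steps of a survivor, one starts a pass. Consider that step and the next $d-1$ list steps. No pass begun in these steps is abandoned within them. A pass that finishes within them cannot have recorded $N$ tasks, because $W<N$. It therefore recorded all ready tasks, and it is a sweep. Consequently these $d$ steps belong to at most $\Lambda$ passes, which use different permutations.

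We show that, for a suitable choice of permutations, this cannot happen for all survivors.

*Describing the epoch.* Number the tasks that are ready at some time in the epoch as $1,2,\dots$, in the repository's order. Every recorded task has number at most $N+W<2N$. Let $\omega$ list the numbers up to $2N$ of the tasks reported in the epoch, in order of report, with ties broken arbitrarily. As $W<\Lambda a$, there are at most $(2N+1)^{\Lambda a}$ possibilities for $\omega$.

A recorded list consists of the $k$ smallest numbers outside some prefix of $\omega$. Given $\omega$, it is determined by two integers in $\{0,\dots,N\}$.

Order $[2N]$ by putting $\omega$ first and the other numbers after it, in increasing order. When a list step starts, its task is pending and all earlier tasks in the arrangement have been reported. Its task is therefore a left-to-right maximum of the arrangement with respect to this order. Different list steps of a survivor run different tasks.

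A *configuration* consists of a set of $a$ processors, a sequence $\omega$, and one list, possibly empty, for each of the $\Lambda$ permutations of each of these processors. Call it *bad* if, for each of the $a$ processors, the arranged lists have at least $d$ left-to-right maxima in total. We have shown that a failure of (P1) produces a bad configuration.

*Excluding bad configurations.* Choose all permutations independently and uniformly. In a random arrangement of $k$ elements, position $i$ holds a left-to-right maximum with probability $1/i$, independently of the other positions. The number $R$ of maxima thus satisfies
$$\mathbb E\,2^R=\prod_{i\le k}(1+1/i)=k+1\le N+1 .$$
By Markov's inequality and independence, a fixed configuration is bad with probability at most $\big((N+1)^\Lambda2^{-d}\big)^a$.

There are at most $n^a(2N+1)^{\Lambda a}(N+1)^{2\Lambda a}$ configurations with $a$ processors. So the probability that some configuration is bad is at most
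$$\sum_{a\ge1}\Big(n(2N+1)^{4\Lambda}2^{-d}\Big)^a\le\sum_{a\ge1}\Big(\frac n{(2N+1)^2}\Big)^a<1 .$$
Fix permutations that have no bad configuration. With them, (P1) holds in every epoch of every pattern. ∎
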